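# OPTIMAL BACKWARD ERROR OF DETERMINISTIC SOLVERS WITH INEXACT PRODUCTS: SYMMETRIC AND ACCRETIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraud, Gratton, and Langou [*SIAM J. Sci. Comput.*, 29 (2007), pp. 710–728] proved that relaxed GMRES converges in backward error under a strategy that keeps every matrix-vector error below $\sigma_{\min}(A)/n$. We determine how far any deterministic solver can relax its products when $A$ is symmetric, possibly indefinite, or when $A+A^T$ is positive semidefinite. Suppose that products with relative tolerances $\tau_1\le\dots\le\tau_N$ may be used in any adaptive order, and set $\tau_k=1$ for $k>N$. The smallest backward error that can be guaranteed, uniformly in the dimension and for worst-case product errors, is $\sum_k\tau_k/k^2$ up to absolute constants. The upper bound needs no information on $\sigma_{\min}(A)$. The lower bound shows that the losses at different levels of accuracy add up. When $\sigma_{\min}(A)$ is bounded below, we also determine the order of the attainable number of digits in the residual, once that number exceeds an absolute constant. This last result extends to general matrices if products with $A^T$ are available.

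**Key words.** inexact matrix-vector products, backward error, relaxed GMRES, lower bounds

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction.

We study a real nonsingular system $Ax=b$ of order $n$, scaled so that $\|A\|=1$, whose matrix is available only through inexact products. A product with *tolerance* $\tau$ takes a vector $v$ and returns $(A+E)v$ for some unknown $E$ with $\|E\|\le\tau$. Accurate products are expensive, so one wants the largest tolerances that still guarantee a small value of one of the backward errors

$$\eta_{A,b}(x)=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|},\qquad \eta_b(x)=\frac{\|b-Ax\|}{\|b\|}.$$

Bouras and Frayssé [2] observed that the tolerances in GMRES can grow as the residual decreases, and explanations followed in [17, 19]. Giraud, Gratton, and Langou [8] obtained strategies that guarantee convergence for both backward errors. These strategies keep every tolerance below $\sigma_{\min}(A)/n$, and [8] ends by asking for guarantees that rely on more accessible quantities than $\sigma_{\min}(A)$ and the norm of the solution. Nested iterations can reduce the number of accurate products [4, 20], so it is natural to ask the question for all solvers.

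For exact products much is known. Lower bounds go back to Nemirovsky [14], and randomized solvers are treated in [5]. Backward error rates that do not depend on the condition number appear in [3, 6, 7]. In particular, symmetric systems need a number of products of order $1/\varepsilon$ to reach backward error $\varepsilon$. In convex optimization, accuracy schedules for given methods are optimized in [18], and randomized multilevel estimators are analyzed in [15].

Our main result, Theorem 3, concerns deterministic solvers for matrices that are symmetric or *accretive*, meaning that $A+A^T$ is positive semidefinite. With tolerances $\tau_1\le\dots\le\tau_N$, the best guarantee on $\eta_{A,b}$ that holds in all dimensions is of the order of

$$\Phi=\sum_{k\ge1}\frac{\tau_k}{k^2},\qquad\text{where }\tau_k=1\text{ for }k>N. \tag{1.1}$$

The bounds for exact products give less. A product of tolerance $\tau_k$ need not reveal anything about a block of norm $\tau_k$, so rescaling those bounds gives a lower bound of order $\max_k\tau_k/k$. For $\tau_k=k/N$ this is $1/N$, whereas the true order is $(\log N)/N$. To close this gap we construct one matrix that is difficult at all levels of accuracy together.

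Section 2 describes the model and proves the two bounds. Section 3 treats systems with a known lower bound on $\sigma_{\min}(A)$, as in [8]. Section 4 derives optimal costs, and section 5 lists what remains open.

All norms are Euclidean or spectral. The vector of ones is $\mathbf 1$, and $e_i$ is a canonical basis vector. All operations other than the products are exact. We make no attempt to optimize constants, and some of them are very poor.

## 2. Solvers with a list of tolerances.

### 2.1. Background and existing results.

A *list* is a sequence $0\le\tau_1\le\dots\le\tau_N\le1$, extended by $\tau_k=1$ for $k>N$. The added products are free, since the zero vector is an admissible answer to them. For integers $m\ge1$ we set

$$\Phi_m=\sum_{k\ge1}\frac{\tau_{mk}}{k^2},$$

so that $\Phi=\Phi_1\le\Phi_2\le\cdots$.

A *solver* is a deterministic algorithm that receives $b\neq0$, requests products, and returns a vector $x$. It has no other access to $A$. A solver *for a list* uses each index $k$ at most once, with tolerance $\tau_k$. Both the vectors and the order of the indices may depend on earlier answers. Relaxed, restarted, and nested GMRES all fit this model.

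We consider three classes of nonsingular matrices of norm one, with no restriction on $n$:

- $\mathcal P$, the accretive matrices;
- $\mathcal S$, the symmetric matrices;
- $\mathcal G$, all matrices, where each product may be taken with $A$ or with $A^T$.

If $\sigma_{\min}(A)\ge\sigma$, then $\|x\|\le(\|b\|+\|b-Ax\|)/\sigma$. This gives a standard implication, also used in [6]: for $0<\delta\le1$,

$$\eta_b(x)\ge\delta\quad\Longrightarrow\quad\eta_{A,b}(x)\ge\sigma\delta/3. \tag{2.1}$$

Some restriction on the class is necessary. The following variant of the classical stagnation example [5, 13] shows that, for general matrices without transposes, the scale $\sigma_{\min}(A)$ in [8] cannot be avoided.

**Proposition 1.** *Let $n\ge3$ and $0<\sigma\le1$. Suppose that a solver uses products with $A$ only, at most $n-3$ of them with tolerance below $\sigma$. Then for some system with $\|A\|=1$ and $\sigma_{\min}(A)=\sigma$, and some admissible answers, its output satisfies $\eta_b\ge1$ and $\eta_{A,b}\ge\sigma/3$.*

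*Proof.* Take $A=\operatorname{diag}(1,\sigma Q)$ and $b=(0,b')$, with $Q$ orthogonal of order $n-1$. Answer the products of tolerance at least $\sigma$ using $\operatorname{diag}(1,0)$. The other products and the output involve $Q$ on a subspace of dimension at most $n-2$. On that subspace define $Q$, one vector at a time, as an isometry into the orthogonal complement of $b'$. Extend it to an orthogonal matrix. Then $Ax\perp b$, so $\eta_b\ge1$, and (2.1) applies. ∎

Our other lower bounds choose a basis while the solver runs, as in [14]. Let $F$ be nonsingular of order $\ell$ with $\|F\|\le1$. Let $[Y,Y']$ have $2\ell$ orthonormal columns in $\mathbb R^n$, where $n=2\ell+N+1$ and $N$ bounds the number of products. Let $\Pi$ be the orthogonal projector onto the complement of these columns, and set

$$A=YFY'^T\pm Y'F^TY^T+\Pi,\qquad b=Yb_0. \tag{2.2}$$

Then $\|A\|=1$ and $\sigma_{\min}(A)=\sigma_{\min}(F)$. The minus sign gives a matrix in $\mathcal P$. The plus sign gives a matrix in $\mathcal S$, which also serves for $\mathcal G$ because $A^T=A$.

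At any moment only the first $f$ columns of $Y$ and of $Y'$ have been chosen. We call $f$ the *front*. Initially it covers the support of $b_0$. When the front advances, each new column is taken orthogonal to the earlier columns and to all vectors submitted so far, including the current one. At the end, the remaining columns are also taken orthogonal to the output $x$.

A product of tolerance $\tau$ is answered by replacing $F$ in (2.2) with some $\tilde F$ such that $\|F-\tilde F\|\le\tau$. If the front is at $f$ when the request arrives, this answer can be formed under two conditions:

- the first $f$ rows and the first $f$ columns of $\tilde F$ are already fixed;
- the new front covers their supports.

Suppose that the final front is less than $\ell$ and that $z^TF$ is a multiple of $e_\ell^T$. Since $Y^T(b-Ax)=b_0-FY'^Tx$ and $e_\ell^TY'^Tx=0$, we get

$$\eta_b(x)\ge\frac{|z^Tb_0|}{\|z\|\|b_0\|}. \tag{2.3}$$

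A first application involves only one level of accuracy.

**Lemma 1.** *Let $0<\sigma\le1/3$, $k\ge1$, and $u=\min(\tau_k,\sigma)>0$. In each of the three classes, every solver for the list has a run with $\sigma_{\min}(A)\ge\sigma$ and $\eta_b\ge\frac12\bigl(u/(2\sigma)\bigr)^k$.*

*Proof.* Take $\ell=k+1$, $b_0=e_1$, and $F=2\sigma I-uS$, where $S$ is the downward shift. The front starts at 1. Answer the products of index below $k$ exactly, advancing the front by one each time. Answer the others with $\tilde F=2\sigma I$. The front never exceeds $k$, and (2.3) with $z_i=(2\sigma/u)^i$ gives the result. ∎

### 2.2. A multilevel solver.

The solver below applies its accurate products to differences of long averages of the iterates, and its crude products to differences of short averages. It uses the extrapolation of optimistic gradient methods [12, 16], with one proximal term per level in the spirit of sliding methods [11]. The idea of adding the penalties of the levels, instead of losing a factor at each nesting, has a counterpart in the composition of quantum algorithms [1].

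Let $L\ge1$ be the least integer with $2^L>N$, and set

$$u_j=\tau_{2^{j+1}},\qquad U=\sum_{j=1}^L2^{-j}u_j,\qquad\mu=80U.$$

We have $u_L=1$. Also $U\le4\Phi$, because $\sum_{a\le k<2a}k^{-2}\ge1/(2a)$.

For $0\le j\le L$, split $\{1,\dots,2^L\}$ into $2^j$ consecutive blocks of equal length. Let $i_j(t)$ be the number of the block containing $t$. Let $\bar x_{j,i}$ be the mean of the iterates $x_t$ over block $i$, with $\bar x_{j,i}=0$ for $i\le0$. For $j\ge1$ define

$$v_{j,2k-1}=\bar x_{j,2k-2}-\bar x_{j-1,k-2},\qquad v_{j,2k}=2(\bar x_{j,2k-1}-\bar x_{j-1,k-1}). \tag{2.4}$$

The vector $v_{j,i}$ is known before block $i$ of level $j$ begins.

> **Algorithm 1.** Multilevel iteration for an accretive matrix.
>
> 1. Set $g_{j,0}=0$ for $1\le j\le L$.
> 2. For $t=1,\dots,2^L$, writing $i=i_j(t)$:
>    - For each $j\ge1$ such that $t$ begins a block of level $j$, obtain $g_{j,i}\approx Av_{j,i}$ from the product of index $2^j+i-1$.
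>    - Compute $x_t$ from
> $$\mu x_t+\sum_{j=1}^L\bigl[16u_j(x_t-\bar x_{j,i-1})+g_{j,i}-g_{j,i-1}\bigr]=b.$$
> 3. Return the mean $\bar x=\bar x_{0,1}$ of all the iterates.

The coefficient of $x_t$ is a positive scalar, so the iteration is explicit. It stores $O(L)$ vectors and uses each index at most once.

**Theorem 1** (convergence in backward error). *If $A$ is accretive and $\|A\|\le1$, then for all admissible answers Algorithm 1 returns $\bar x$ with*

$$\|b-A\bar x\|\le640\,\Phi\,\|\bar x\|.$$

*Proof.* Put $\Delta_{j,i}=\bar x_{j,i}-\bar x_{j,i-1}$ and $\pi_{j,i}=2\bar x_{j,i-1}-\bar x_{j,i-2}$. From (2.4) and $2\bar x_{j-1,k}=\bar x_{j,2k-1}+\bar x_{j,2k}$ we obtain

$$v_{j,i}-v_{j,i-1}=\pi_{j,i}-\pi_{j-1,\lceil i/2\rceil} \tag{2.5}$$

and

$$v_{j,i}=\begin{cases}2\Delta_{j,i-1}+\Delta_{j,i-2},&i\text{ even},\\ \Delta_{j,i-1}+\Delta_{j,i-2}+\frac12\Delta_{j,i-3},&i\text{ odd}.\end{cases}$$

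The coefficient matrix of this last relation has row and column sums at most 3, so its norm is at most 3.

Let $V_j^2=\sum_{i=1}^{2^j}\|\Delta_{j,i}\|^2$. Define $q_{j,i}=g_{j,i}-Av_{j,i}$ for $j<L$, and $q_{L,i}=g_{L,i}-Av_{L,i}-A\Delta_{L,i}$. The products of level $j$ have tolerance at most $u_j$, and $u_L=1$. Hence

$$q_{j,0}=0,\qquad\sum_{i=1}^{2^j}\|q_{j,i}\|^2\le16u_j^2V_j^2. \tag{2.6}$$

The sum of (2.5) over $j$, with $i=i_j(t)$, telescopes to $\pi_{L,t}=x_t-\Delta_{L,t}+\Delta_{L,t-1}$. Setting $x^\mu=(A+\mu I)^{-1}b$, we can therefore write the iteration as

$$(A+\mu I)(x_t-x^\mu)+\sum_{j=1}^L\bigl[16u_j(x_t-\bar x_{j,i-1})+q_{j,i}-q_{j,i-1}\bigr]=0. \tag{2.7}$$

Let $\xi=\|x^\mu\|$, $a_j=\|\bar x_{j,2^j}-x^\mu\|$, and $R_j^2=a_j^2+V_j^2$. Take the inner product of (2.7) with $x_t-x^\mu$ and average over $t$. The first term is nonnegative. Dropping the variance of the iterates within each block gives

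$$2^{-L}\sum_t\langle x_t-\bar x_{j,i-1},x_t-x^\mu\rangle\ge2^{-j}\sum_i\langle\Delta_{j,i},\bar x_{j,i}-x^\mu\rangle=2^{-j-1}(R_j^2-\xi^2).$$

By summation by parts and (2.6), the errors of level $j$ contribute

$$2^{-j}\Bigl[\langle q_{j,2^j},\bar x_{j,2^j}-x^\mu\rangle-\sum_{i<2^j}\langle q_{j,i},\Delta_{j,i+1}\rangle\Bigr]\ge-4\cdot2^{-j}u_jR_j^2.$$

Thus $\sum_j2^{-j}u_jR_j^2\le2U\xi^2$. By the Cauchy–Schwarz inequality, $\sum_j2^{-j}u_jR_j\le\sqrt2\,U\xi$.

Averaging (2.7) itself yields

$$b-(A+\mu I)\bar x=\sum_j2^{-j}\bigl(16u_j\bar x_{j,2^j}+q_{j,2^j}\bigr).$$

The norm of the right-hand side is at most

$$\sum_j2^{-j}u_j(16\xi+16a_j+4V_j)\le(16+\sqrt{544})\,U\xi\le\mu\xi/2.$$

Since $\|(A+\mu I)^{-1}\|\le1/\mu$, it follows that $\|\bar x-x^\mu\|\le\xi/2$, and so $\xi\le2\|\bar x\|$. Therefore $\|b-A\bar x\|\le2\mu\|\bar x\|\le640\Phi\|\bar x\|$. ∎

For the classes $\mathcal S$ and $\mathcal G$ we use the skew-symmetric system

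$$\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}\begin{pmatrix}y\\x\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix}. \tag{2.8}$$

Its matrix is accretive and has the same extreme singular values as $A$. The products of indices $2k-1$ and $2k$ together give one product with this matrix, of tolerance $\tau_{2k}$.

### 2.3. A matching lower bound.

We start from a long bidiagonal matrix, which a solver explores at the rate of one index per product. Its smallest singular value is too small for (2.1) to be useful. We increase that value by inserting rank-one *shortcuts* of many lengths. A long shortcut has small norm, so crude products can ignore it. It is inserted only where the solver has passed without requesting a product accurate enough to detect it.

For a nonsingular matrix $D$ of order $h$, let $P(D)=\|D^{-1}e_1\|^2$. We call $D$ a *chain* if

$$\mathbf 1^TD=e_h^T\qquad\text{and}\qquad\|D^{-1}\|^2\le2hP(D).$$

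The $1\times1$ matrix $(1)$ is a chain. The *concatenation* $D$ of chains $D_1,\dots,D_B$ of order $h$ is block lower bidiagonal, with diagonal blocks $D_i$ and subdiagonal blocks $-e_1e_h^T$. Its column sums vanish, except for the last, which equals one.

Put $p_i=D_i^{-1}e_1$. Since $e_h^TD_i^{-1}=\mathbf 1^T$, block row $i$ of $D^{-1}$ consists of $i-1$ copies of $p_i\mathbf 1^T$, followed by $D_i^{-1}$ and then zeros. Reading off the first column, and summing the squared norms of the blocks, we find

$$P(D)=\sum_iP(D_i),\qquad\|D^{-1}\|^2\le(B+1)hP(D). \tag{2.9}$$

In particular, $D$ is a chain.

**Lemma 2** (shortcut). *Let $D$ be the concatenation of $B\ge64$ chains of order $h$ with $\bar P\le P(D_i)\le2\bar P$. For every $0\le\alpha\le1/16$ there is a matrix $W$ such that $D+W$ is a chain and*

$$P(D+W)=(1-\alpha)^2P(D),\qquad\|W\|\le\frac{\alpha}{2\sqrt{h\bar P}}.$$

*Proof.* Let $p=D^{-1}e_1$ and, in block form, $u=h^{-1}(\mathbf 1,0,\dots,0,-\mathbf 1)$. The vector $D^{-1}u-p$ has first block $D_1^{-1}\mathbf 1/h-p_1$ and last block $-D_B^{-1}\mathbf 1/h$. Its other blocks vanish. Hence

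$$\|D^{-1}u-p\|^2\le(1+\sqrt2)^2P(D_1)+2P(D_B)\le16\bar P\le\|p\|^2/4.$$

It follows that $\|p-\theta D^{-1}u\|\le(1-\theta/2)\|p\|$ for $0\le\theta\le1$. Let $\theta\in[0,2\alpha]$ be the least value for which $p'=p-\theta D^{-1}u$ has norm $(1-\alpha)\|p\|$, and set

$$W=\theta\,u\,p'^T/\|p'\|^2.$$

Then $\mathbf 1^TW=0$, $(D+W)p'=e_1$, and $\|D^{-1}W\|\le3\alpha/(1-\alpha)<1$. So $D+W$ is nonsingular, and by (2.9),

$$\|(D+W)^{-1}\|\le\frac{1-\alpha}{1-4\alpha}\|D^{-1}\|\le\frac43\sqrt{(B+1)h}\,\|p'\|\le\sqrt{2Bh}\,\|p'\|.$$

The bound on $\|W\|$ follows from $\|u\|=\sqrt{2/h}$ and $\|p'\|\ge\frac{15}{2}\sqrt{\bar P}$. ∎

In the next theorem the solver need not follow a list. It may choose its tolerances freely, subject to one linear constraint.

**Theorem 2** (the levels of accuracy add up). *Let $w_0,w_1,\dots$ be nonnegative numbers, finitely many of them nonzero, with $0<\sum_jw_j\le1$. Set*

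$$s_j=w_0+\dots+w_j,\qquad\Sigma=\sum_j128^{-j}w_j,\qquad\omega_j=128^{-j}w_j/\Sigma.$$

*Consider a solver that requests at most $N$ products, and let $N_j$ count those of tolerance below $s_j$. Suppose that, for some integer $m\ge1$ and whatever the answers,*

$$\sum_j128^{-j}\omega_jN_j\le m. \tag{2.10}$$

*Then in each of the three classes the solver has a run with $\sigma_{\min}(A)\ge\Sigma/4096$ and $\eta_b\ge2^{-130m}$.*

*Proof.* 1. *Cells.* Let $\rho_j=\sum_{i\ge j}\omega_i$ and, as long as $\rho_j>0$, let $\gamma_j=\omega_j/\rho_j$. Thus $\rho_0=1$ and $\rho_{j+1}=(1-\gamma_j)\rho_j$. Let $J$ be the first index with $\gamma_J\ge1/128$. It exists because $\gamma_j=1$ at the last nonzero weight. Only the levels $0,\dots,J$ will be used.

Let $\hat\rho_j$ be the power of two in $(\rho_j/2,\rho_j]$, and set

$$\nu=128^J/\hat\rho_J,\qquad h_j=\nu\,128^{-j}\hat\rho_j,\qquad\ell=130m\nu.$$

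Then $h_0=\nu$ and $h_J=1$. Tile the positive integers with consecutive intervals of length $h_j$, called *$j$-cells*. For $j<J$, a $j$-cell has a left and a right *$j$-half*. Each half consists of $B_j=64\hat\rho_j/\hat\rho_{j+1}\ge64$ cells of level $j+1$.

We use (2.2) with $b_0$ equal to the indicator vector of $\{1,\dots,\nu\}$. The front starts at $f=\nu$.

2. *Motion of the front.* A product *sees* level $j$ if its tolerance is below $s_j$. If it sees any level $j\le J$, it sees level $J$. A product that does not see level $J$ leaves the front in place. Otherwise we perform three operations in order.

- For each level $j<J$ that the product sees, declare the $j$-half containing $f$ to be *hit*.
- Whenever a left half is hit, declare the right half of the same cell to be *marked*.
- Move the front to the least $f'>f$ with $X(f')\le1/16$. Here $X(i)$ is the sum of $\gamma_j$ over the marked $j$-halves containing $i$, for all $j<J$.

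At most $N_j$ halves of level $j$ are ever marked, so $\sum_iX(i)\le\frac12\sum_{j<J}\gamma_jh_jN_j$. Every index that the front skips has $X(i)>1/16$. The front makes $N_J$ moves, so its total advance is at most

$$N_J+8\sum_{j<J}\gamma_jh_jN_j\le128\sum_{j\le J}\gamma_jh_jN_j\le128m\nu.$$

The last step uses $\gamma_jh_j\le\nu128^{-j}\omega_j$ and (2.10). Hence the front stays below $\ell$.

At the end of the run, call a half *spoiled* if it is both marked and hit. For a $j$-cell $Q$, let $Z(Q)$ be the maximum, over $i\in Q$, of the sum of $\gamma_l$ over the spoiled $l$-halves containing $i$ with $l\ge j$. We claim that

$$Z(Q)\le1/16. \tag{2.11}$$

Indeed, the spoiled halves containing a given index are nested. The smallest of them was hit while the front stood at one of its indices, say $f$. All of them contain $f$. All were marked before the front reached $f$, since a half can be marked only while the front is to its left. The rule $X(f)\le1/16$ now gives (2.11).

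3. *The matrix.* For $j<J$ define $\alpha_j\in[0,1)$ by $1+(1-\alpha_j)^2=2(1-\gamma_j)^4$. Since $\gamma_j<1/128$,

$$(1-\alpha_j)^2\ge1-8\gamma_j\ge e^{-9\gamma_j},\qquad\alpha_j\le8\gamma_j\le1/16. \tag{2.12}$$

The numbers $P_j=h_j(\rho_J/\rho_j)^4$ satisfy

$$P_J=1,\qquad P_j=\bigl(1+(1-\alpha_j)^2\bigr)B_jP_{j+1}. \tag{2.13}$$

By downward induction on $j$, we assign to each $j$-cell $Q$ a chain $D_Q$ with

$$P_j\le P(D_Q)\le e^{9Z(Q)}P_j\le2P_j. \tag{2.14}$$

The last inequality follows from (2.11). A $J$-cell receives the chain $(1)$.

For $j<J$, first concatenate the $B_j$ chains in each half of $Q$. If the left half was never hit, add to it the shortcut of Lemma 2, with $\alpha=\alpha_j$ and $\bar P=P_{j+1}$. If the left half was hit and the right half was not, add the shortcut to the right half. If both were hit, add none. Then concatenate the two halves to form $D_Q$.

When a shortcut is added, (2.14) follows from (2.9), Lemma 2, and (2.13). When none is added, the lower bound still holds, and the right half is spoiled. The $(j+1)$-cells $Q'$ of that half then satisfy $Z(Q')\le Z(Q)-\gamma_j$. By (2.12) and (2.13),

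$$P(D_Q)\le e^{9Z(Q)}(1+e^{-9\gamma_j})B_jP_{j+1}\le e^{9Z(Q)}P_j.$$

This completes the induction.

Finally, join the chains of the first $130m$ cells of level 0, using the subdiagonal blocks $-\frac12e_1e_\nu^T$. Call the result $D$, and set

$$F=\lambda D,\qquad\lambda=\Sigma\nu\rho_J^2/1024.$$

4. *Norms.* Write $F=F_0+\dots+F_J$. For $j<J$, the block diagonal matrix $F_j$ consists of the shortcuts of level $j$, multiplied by $\lambda$. The matrix $F_J$ is bidiagonal and does not depend on the run.

We have $\sqrt{h_{j+1}P_{j+1}}\ge\nu128^{-j-1}\rho_J^2/(2\rho_{j+1})$. Lemma 2 and (2.12) therefore give

$$\|F_j\|\le\lambda\,\frac{1024\,\gamma_j\rho_{j+1}128^j}{\nu\rho_J^2}\le128^j\Sigma\,\omega_j=w_j\qquad(j<J).$$

From $\nu\le2\cdot128^J/\rho_J$ and $\rho_J\le128\omega_J$ we also get $\|F_J\|\le2\lambda\le w_J$. Thus $\|F\|\le1$.

Partition $D^{-1}$ according to the 0-cells. By (2.14), its diagonal blocks have norm at most $2\sqrt{\nu P_0}$. For $a>a'$, its block $(a,a')$ is $2^{a'-a}p_a\mathbf 1^T$, where $\|p_a\|^2\le2P_0$. Summing over the block diagonals gives

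$$\|D^{-1}\|\le(2+\sqrt2)\sqrt{\nu P_0}\le4\nu\rho_J^2.$$

Hence $\sigma_{\min}(F)\ge\Sigma/4096$.

5. *The answers.* Answer each product with $\tilde F$ equal to the sum of the $F_j$ over the levels that it sees. The omitted levels, if any, form an initial segment $0,\dots,j_0$. Their total norm is at most $s_{j_0}$, which does not exceed the tolerance.

We must check that this answer is determined when the product is requested. Let $f$ be the front at that time, and let $j<J$ be a level that the product sees. The $j$-half containing $f$ is hit, so it will carry no shortcut.

Now consider a $j$-half lying to the left of $f$. Whether it carries a shortcut depends only on hits of that half and of halves further to the left. The shortcut itself depends only on hits inside the half. None of these can change later, because the front never moves back.

Thus the first $f$ rows and columns of $F_j$ are fixed, and they are supported in $\{1,\dots,f\}$. Those of $F_J$ are supported in $\{1,\dots,f+1\}$, and the front advances whenever level $J$ is seen. Both conditions of section 2.1 hold.

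6. *The residual.* Let $z$ equal $2^a$ on the $a$th cell of level 0. The column sum condition for chains shows that $z^TF$ is a multiple of $e_\ell^T$. Moreover,

$$z^Tb_0=2\nu,\qquad\|b_0\|=\sqrt\nu,\qquad\|z\|\le2^{130m+1}\sqrt\nu.$$

The conclusion follows from (2.3). ∎

To apply this to a list, fix $m$ and choose the weights so that $s_j=\tau_{m128^j}$. Then $N_j\le m128^j$, so (2.10) holds. Furthermore,

$$\Sigma=\frac{127}{128}\sum_j128^{-j}s_j,\qquad\Phi_m\le s_0+\sum_{j\ge1}128^{1-j}s_j,$$

so $\Sigma\ge\Phi_m/130$. In each class, every solver for the list therefore has a run with

$$\sigma_{\min}(A)\ge10^{-6}\Phi_m,\qquad\eta_b\ge2^{-130m}. \tag{2.15}$$

**Theorem 3** (optimal backward error). *There is an absolute constant $c>0$ such that the following statements hold for every list, in each of the classes $\mathcal P$ and $\mathcal S$.*

1. *Some deterministic solver for the list guarantees $\eta_{A,b}\le4000\,\Phi$, in every dimension and for all admissible answers.*
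2. *For every deterministic solver for the list, there are a system and admissible answers for which $\eta_{A,b}\ge c\,\Phi$.*

*Proof.* Statement 2 follows from (2.1) and from (2.15) with $m=1$. For $\mathcal P$, statement 1 follows from Theorem 1.

For $\mathcal S$, apply Theorem 1 to (2.8). Since $\Phi_2\le4\Phi$, we obtain $x$ and $y$ with

$$\|b-Ax\|^2+\|Ay\|^2\le(2560\Phi)^2(\|x\|^2+\|y\|^2).$$

Return the longer of $x+y$ and $x-y$, and call it $\hat x$. Then $\|\hat x\|^2\ge\|x\|^2+\|y\|^2$, so $\|b-A\hat x\|\le2560\sqrt2\,\Phi\|\hat x\|$. ∎

*Remark 1.* Take $\tau_k=k^a/N$ for $k\le N$. For each fixed $0\le a<1$, the optimal backward error has order $1/N$, as it does with $N$ exact products. For $a=1$ it has order $(\log N)/N$.

*Remark 2.* The matrices in statement 2 satisfy $\sigma_{\min}(A)\ge10^{-6}\Phi$. A lower bound on $\sigma_{\min}(A)$ that is smaller than this does not help the solver.

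## 3. Systems with a known bound on the smallest singular value.

We now assume that $\sigma_{\min}(A)\ge\sigma$. Let $d=d(\tau,\sigma)$ be the least integer $m\ge1$ for which at least one of the following conditions fails:

$$\Phi_m\le\sigma,\qquad\tau_k\le\sigma2^{-m/k}\quad(1\le k\le m). \tag{3.1}$$

If (3.1) holds for some $m$, it holds for all smaller values. It fails for $m>N$.

The number $d$ gives the order of the attainable number of digits. For the upper bound we replace the fixed point scheme of [8, section 4] by Kiełbasiński's binary cascade refinement [10]. See [9] for background on iterative refinement.

**Theorem 4** (attainable number of digits). *There are absolute constants $c,C>0$ with the following properties. Let $0<\sigma\le1/3$, and restrict any of the classes $\mathcal P$, $\mathcal S$, $\mathcal G$ to matrices with $\sigma_{\min}(A)\ge\sigma$.*

1. *Every deterministic solver for the list has a run with $\eta_b\ge2^{-Cd}$ and $\eta_{A,b}\ge\sigma2^{-Cd}/3$.*
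2. *If $d>2^{32}$, some deterministic solver for the list guarantees $\eta_b\le2^{-cd}$ and $\eta_{A,b}\le\sigma2^{-cd}$.*

*Proof.* Grouping the terms of $\Phi_m$ into consecutive blocks of length $K$ gives

$$\Phi_m\le2\tau_{Km}+\sum_{j\ge2}\frac{\tau_{Kmj}}{K(j-1)^2}\le2\tau_{Km}+\frac4K\Phi_{Km}. \tag{3.2}$$

1. If $\tau_k>\sigma2^{-d/k}$ for some $k\le d$, Lemma 1 gives $\eta_b\ge2^{-1-k-d}\ge2^{-3d}$. Otherwise $\Phi_d>\sigma$. With $K=8\cdot10^6$, inequality (3.2) then shows that $\tau_{Kd}>\sigma/4$ or $\Phi_{Kd}>10^6\sigma$. In the first case Lemma 1 gives $\eta_b\ge\frac12\,8^{-Kd}$. In the second, (2.15) gives $\eta_b\ge2^{-130Kd}$ with $\sigma_{\min}(A)\ge\sigma$. The bound on $\eta_{A,b}$ follows from (2.1).

2. Let $M=A$ in the class $\mathcal P$, and let $M$ be the matrix of (2.8) otherwise. In either case $M$ is accretive, and products with $M$ are available with tolerances $\tau'_k=\tau_{2k}$. Say that a procedure has *quality* $\beta$ if, for every right-hand side $r$, it returns $x$ with

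$$\|r-Mx\|\le\beta\sigma\|M^{-1}r\|.$$

Two procedures of quality $\beta\le1/2$ and one product of tolerance $\sigma\beta^2$ give a procedure of quality $4\beta^2$. To see this, let the first return $x'$, so that $\|x'\|\le2\|M^{-1}r\|$. The computed residual is $r'=r-Mx'-e$, where $\|e\|\le2\sigma\beta^2\|M^{-1}r\|$. Hence $\|M^{-1}r'\|\le2\beta\|M^{-1}r\|$. If the second procedure returns $x''$ for $r'$, then

$$\|r-M(x'+x'')\|\le\|r'-Mx''\|+\|e\|\le4\beta^2\sigma\|M^{-1}r\|.$$

A binary tree whose leaves have quality $1/8$ therefore has quality $\beta_i=2^{-2^i-2}$ at height $i$.

Set $m=d-1$, so that (3.1) holds. Let $K=2^{15}$, and let $T=2^p$ be the largest power of two with $4K^2T\le m$. We use a tree with $T$ leaves.

For $1\le i\le p$, the nodes of height $i$ use the indices $2^{p-i}\le k<2^{p-i+1}$. For these indices $m/(2k)\ge2^im/(4T)\ge2^i+4$. Thus $\tau'_k\le\sigma\beta_{i-1}^2$, as required.

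Leaf $a\in\{0,\dots,T-1\}$ runs Algorithm 1 with the indices $a+T,a+2T,\dots$. Its $k$th tolerance is at most $\tau_{4Tk}$. By (3.1) and (3.2), its sum (1.1) is at most

$$\Phi_{4T}\le\sigma(2^{1-K}+4/K)\le\sigma/5760.$$

Theorem 1 gives $\|r-Mx\|\le\sigma\|x\|/9$. This implies $\|x\|\le\frac98\|M^{-1}r\|$, so the leaf has quality $1/8$.

The solution of (2.8) is $(0,A^{-1}b)$. In all three classes the root therefore provides $x$ with $\|b-Ax\|\le\beta_p\sigma\|A^{-1}b\|$. It follows that $\eta_b\le\beta_p$. Since $\|A^{-1}b\|\le2\|x\|$, it also follows that $\eta_{A,b}\le2\beta_p\sigma$. Finally, $2\beta_p\le2^{-T}$ and $T\ge2^{-34}d$. ∎

## 4. Some remarks on the cost of accuracy.

Suppose that a product of tolerance $\tau\le1$ costs either $\tau^{-p}$, for a fixed $p>0$, or its number of bits $\log_2(2/\tau)$. In the first corollary, solvers may choose their tolerances during the run, as relaxation strategies do.

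**Corollary 1.** *In the classes $\mathcal P$ and $\mathcal S$, the least worst-case cost of a deterministic solver that guarantees $\eta_{A,b}\le\varepsilon$ in all dimensions has the following order as $\varepsilon\to0$. The constants depend only on $p$.*

| Cost of one product | Optimal total cost |
|---|---|
| $\log_2(2/\tau)$, or $\tau^{-p}$ with $p<1$ | $\varepsilon^{-1}$ |
| $\tau^{-1}$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ |
| $\tau^{-p}$ with $p>1$ | $\varepsilon^{-p}$ |

*Proof.* For the upper bounds use the following lists of length $N\ge3$:

- for $p<1$, take $\tau_k=(k/N)^a$ with $1<a<1/p$, and for the bit count take $a=2$;
- for $p=1$, take $\tau_k=k/(N\ln N)$;
- for $p>1$, take $\tau_k=k^a/N$ with $1/p<a<1$.

Each has $\Phi=O(1/N)$. Their costs are $O(N)$, $O(N\log^2N)$, and $O(N^p)$, respectively, and Theorem 3 applies.

For the lower bounds, consider a solver of worst-case cost $B$. We may assume that it stops before exceeding $B$, whatever the answers. It requests at most $B$ products, and under the power law their tolerances are at least $B^{-1/p}$. It can therefore be run on a constant list of length $\lfloor B\rfloor$. Theorem 3 gives $\varepsilon\ge c/(B+1)$ and, under the power law, $\varepsilon\ge cB^{-1/p}$. This settles all cases except $p=1$.

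For $p=1$, apply Theorem 2 with $w_j=\frac12128^{j-L}$ for $0\le j\le L$. Then $\omega_j=1/(L+1)$ and $s_j\le128^{j-L}$. A product of tolerance $\tau$ adds at most $2\cdot128^{-L}/((L+1)\tau)$ to the left-hand side of (2.10). By (2.1), there is an absolute $c'>0$ such that

$$B\le\tfrac12(L+1)128^L\quad\Longrightarrow\quad\varepsilon\ge c'(L+1)128^{-L}.$$

Take the largest $L$ for which the inequality on the right fails. Then $L$ has order $\log(1/\varepsilon)$, $128^L$ has order $L/\varepsilon$, and $B>\frac12(L+1)128^L$. ∎

**Corollary 2.** *In the setting of Theorem 4, let $q$ exceed a sufficiently large absolute constant. Among the lists with which a deterministic solver can guarantee $\eta_b\le2^{-q}$, the least total number of bits has order $q/\sigma+q\log q$.*

*Proof.* By Theorem 4, such a list satisfies (3.1) for some $m$ of order $q$. The first condition gives $1/(\lfloor N/m\rfloor+1)\le\sigma$, so $N\ge m(1/\sigma-1)$. The second requires at least $\sum_{k\le m}m/k$ bits.

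Conversely, take $N=m\lceil2/\sigma\rceil$ and $\tau_k=(k/N)^22^{-m/k}$. This list satisfies (3.1) and has $O(N+m\log N)=O(m/\sigma+m\log m)$ bits. It suffices to choose $m$ as a large enough multiple of $q$. ∎

For comparison, the strategies proved convergent in [8] require at least $\log_2(n/\sigma_{\min}(A))$ bits in every product. In the classes $\mathcal P$ and $\mathcal S$, the first list in the proof of Corollary 1 uses the optimal order of products and a bounded number of bits per product on average.

## 5. Conclusion.

For general matrices without transposes, a deterministic solver needs, in the worst case, almost $n$ products with error below $\sigma_{\min}(A)$ to reduce the residual at all. In this sense the scale used in [8] is necessary. For symmetric and accretive matrices it can be dispensed with, and $\sum_k\tau_k/k^2$ gives the limit of relaxation up to constants.

These are worst-case statements with the dimension unrestricted. Our upper bounds concern Algorithm 1 and the solvers built from it, and say nothing about GMRES itself. We make no claim about practical performance. The proof of Theorem 2 reacts to the timing of the accurate products, so it leaves open whether a randomized solver can improve on the sum.
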